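\documentclass[a4paper,12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newcommand{\M}{\mathsf{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\Bars}{\mathrm{Bar}}
\newcommand{\F}{\mathcal{F}}

\title{\textbf{Small Algebraic Models Need Not Come\\ from the Exact Solution}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{An atomized model of a class of images is a conjunction of clauses, one for each atom. Small models that generalize have been explained as selections of atoms of the exact solution, or of parts of them. For a monotone concept these atoms never mention a white pixel, by a theorem of Quine. Here we show that the explanation can fail, even for uniformly random images. We construct a monotone concept on $n$ pixels that a decision tree of depth $\log_2 n$, and hence a model with at most $n$ atoms, approximates with vanishing error. A model that mentions no white pixel needs more than quasi-polynomially many atoms to classify $51\%$ of the images correctly. The same bound holds for votes among such models, and for any constant number of layers of threshold gates with non-negative weights. The largest gap previously known between general and monotone models under the uniform distribution was quadratic. The proof hides a large AND/OR formula between two nearly uniform images, so that every monotone approximation of the concept has to evaluate it.}

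\tableofcontents

\section{Introduction}

Algebraic Machine Learning, introduced by Martin-Maroto and de Polavieja \cite{AML}, describes a class of black and white images by a set of atoms. An atom is a set of constants, each stating that some pixel is black or that it is white. An image is accepted when it meets every atom, so a model is a formula in conjunctive normal form (CNF).

The exact model of a concept is usually enormous, and the method relies on the existence of small approximate ones. Section 3 of \cite{AML} explains where these come from in several examples. To detect a vertical bar in a noisy $15\times15$ image, about $30$ of the $15^{15}$ exact atoms are enough. In harder problems the learned atoms are often \emph{subatoms}, that is, subsets of exact atoms. If this were a general law, the exact solution of a problem would tell us whether the problem has a small model and what that model looks like.

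The question is sharpest for \emph{monotone} concepts, those that remain true when a pixel is blackened. Their exact atoms contain only black constants \cite{Quine}, and then so do all subatoms. A general law would make white constants unnecessary for approximating a monotone concept. Blais, H{\aa}stad, Servedio and Tan \cite{BHST} showed that they can save a quadratic amount. They left open whether the saving can be superpolynomial, and whether monotone circuits of constant depth can always match general ones at approximating monotone functions.

We answer both questions with one example. For every large $n$ we give a monotone concept $f$ on $n$ pixels with the following two properties under the uniform distribution (\textbf{Theorem \ref{main}}).
\begin{enumerate}
\item[i)] A decision tree of depth $\log_2 n$ computes $f$ with error $(\log n)^{-\Omega(1)}$. So does a model with at most $n$ atoms, each of at most $\log_2 n$ constants.
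\item[ii)] For fixed $d$ and $\varepsilon>0$, a depth-$d$ network of threshold gates with non-negative weights that agrees with $f$ on a fraction $\frac12+\varepsilon$ of the images has at least
\begin{equation}\label{bound}
\exp\Big((\log n)^{\,c_d\log\log n/\log\log\log n}\Big)
\end{equation}
gates, where $c_d>0$ depends only on $d$.
\end{enumerate}
The number (\ref{bound}) eventually exceeds $2^{(\log n)^C}$ for every $C$. Models made of subatoms are networks of this kind. So are the votes among several atomizations and the cut-offs on missed atoms of \cite[Section 4.1]{AML}, when applied to subatoms.

We start with a toy problem that shows how white constants can help. We turn it into a monotone building block and iterate the block to obtain $f$. We then compare the exact solution, the small approximate solution and the solutions made of subatoms. All proofs are in \textbf{Appendix \ref{theorems}}. Apart from standard probability estimates, they use one external result, a theorem of H{\aa}stad and Goldmann \cite{HG} on exact computation.

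\section{The construction}

\subsection{A toy problem illustrating the use of white pixels}\label{toy}

This subsection is informal and is not used in the proofs.

Place a fair coin on each cell of a $u\times u$ grid, and accept if at least half of the coins show heads. A \emph{move} takes one cell in each column and replaces the $u$ coins there by fresh ones. Suppose that blackening a certain pixel performs a move and also lowers the acceptance threshold by $u/20$.

A given move loses more than $u/20$ heads with probability at most $e^{-u/400}$. If only $k\ll e^{u/400}$ moves are available in the blackening direction, a typical accepted image stays accepted after any of them. The rule is then nearly monotone, and it reads only $u^2$ coins.

Suppose now that $4^u$ moves are available in the whitening direction. In a typical image one of them removes $u$ tails and gains about $u/2$ heads. So an image that is narrowly rejected usually lies above an image that the rule accepts. A monotone classifier that rejects the first must reject the second. But the second looks like an ordinary positive example unless one examines the fresh coins of the right move among its $k$ blackening moves.

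Exact monotonicity thus costs $k$ coins where approximate monotonicity costs $u^2$, and $k$ can be exponential in $u$. Both classifiers also pay for reading the pixels that select the move. When each coin is itself the value of a smaller copy of the problem, the costs $k$ and $u^2$ are multiplied from level to level, while the cost of the selecting pixels enters only once.

\subsection{The switch}\label{switch}

Black is $1$ and white is $0$. Fix a large power of two $u$ and put
\begin{equation}\label{params}
D=2^{u/4096},\qquad k=D^4,\qquad K=4^u,\qquad \gamma=u/20,\qquad \tau=(kK)^{-1/2}.
\end{equation}
Choose sets $U_1,\dots,U_K$ of cells of the $u\times u$ grid, each with one cell in every column, such that
\begin{equation}\label{design}
\frac1{K^2}\sum_{i,i'}4^{|U_i\cap U_{i'}|}\le 22 .
\end{equation}
They exist, because for independent uniform choices the left side has expectation at most $4^u/K+(1+3/u)^u\le1+e^3$.

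Let $f$ be a monotone concept with $p=\Pr[f=1]\in[\frac13,\frac23]$, and let $\theta=pu^2$. The \emph{switch} $G=G[f]$ is a concept on images with three disjoint parts.
\begin{itemize}
\item A \emph{key} $y$ of $K$ pixels, of which $|y|$ are black.
\item $K$ \emph{groups} of $\log_2(K/k)$ pixels each. Let $W\subseteq[K]$ be the set of entirely white groups. In a uniform image each $i$ lies in $W$ independently with probability $k/K$.
\item A \emph{patch} $x_c$, which is an input of $f$, for every triple $c=(y',s,S)$ with $y'\in\{0,1\}^K$, $s$ a cell and $S\subseteq[K]$. The \emph{value} of the patch is $f(x_c)$.
\end{itemize}
The key and the groups are the \emph{control pixels}. They select a \emph{window} of $u^2$ patches, whose values we add:
\[
W_s=\{i\in W: s\in U_i\},\qquad V(W)=\{(y,s,W_s): s\text{ a cell}\},\qquad \Sigma(W)=\sum_{c\in V(W)}f(x_c).
\]
We write $W-i$ for $W\setminus\{i\}$. Removing $i\in W$ replaces $u$ patches of the window by
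\[
A_i=\{(y,s,W_s-i): s\in U_i\}.
\]
The sets $A_i$, $i\in W$, are disjoint from each other and from $V(W)$.

We set $G=0$ if $|y|<K/2$ and $G=1$ if $|y|>K/2$, as in the monotone addressing function of Wegener \cite{Wegener}. If $|y|=K/2$ we set
\begin{equation}\label{defG}
G=\begin{cases}
0 & |W|>k,\\[2pt]
[\Sigma(W)\ge\theta]\ \wedge\ \bigwedge_{i\in W}[\Sigma(W-i)\ge\theta-\gamma] & |W|=k,\\[2pt]
[\Sigma(W)\ge\theta-\gamma] & |W|=k-1,\\[2pt]
1 & |W|<k-1.
\end{cases}
\end{equation}
The switch is \emph{open} if $|y|=K/2$ and $|W|\in\{k-1,k\}$. Otherwise the control pixels alone determine its value. The \emph{shortcut} is the rule obtained from (\ref{defG}) by deleting the conjunction over $i\in W$. It needs only the patches in the window.

\subsection{Balancing, amplification and iteration}\label{iteration}

A switch is open with probability of order $\tau$, so its patches rarely matter. Three further steps correct this. The first makes the concept true on exactly half of the images:
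\[
B(z,x,x')=\Maj\big(z,\,G(x),\,G^\dagger(x')\big),\qquad G^\dagger(x')=1-G(\overline{x'}).
\]
Here $z$ is one more control pixel and the bar exchanges black and white. We call $G^\dagger$ open at $x'$ if $G$ is open at $\overline{x'}$.

The second step is a complete ternary tree $\Maj^h$ of majority gates, where $h$ is the least integer with $(3/2)^h\ge1/\tau$. The third is the vertical bar concept $\Bars$ on $L=\log_2u$ rows and $\ell=\lceil u\ln2\rceil$ columns, which is true when some column consists of ones. It is also known as the tribes function \cite{BL}. Recursive majority followed by tribes is the amplifier used by O'Donnell \cite{OD}.

Let $f_0$ be a single pixel. Writing $\circ$ for composition on disjoint sets of pixels, and $B[f]$ for the concept $B$ built from $G[f]$, we define
\begin{equation}\label{recursion}
f_{j+1}=\Bars\circ\Maj^h\circ B[f_j],\qquad t=\Big\lfloor\frac{u}{4096\log_2u}\Big\rfloor .
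\end{equation}
Our concept is $f_t$. The choice of $t$ ensures that $u^{4t}\le k$.

\section{Analysis of solutions}

\subsection{The exact solution}

We identify an atom of the class with the set of pixel constants that contain it. An \emph{exact atom} of a concept is an inclusion-minimal set of constants that meets every positive image. We discard the sets containing both constants of one pixel, since they reject nothing.

The concept $f_t$ is monotone and nearly balanced (\textbf{Theorem \ref{basic}}), so its exact atoms contain only black constants (\textbf{Theorem \ref{quine}}).

A \emph{monotone network} is a circuit on the unnegated pixels whose gates compute $[\sum_i a_iz_i\ge b]$ with real weights $a_i\ge0$. A model made of subatoms of a monotone concept is a monotone network of depth two, with one gate per atom and one output gate. Allowing some atoms to be missed only changes the output threshold. A vote among several models adds one layer.

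\subsection{A small approximate solution}

To evaluate $f_{j+1}$ approximately, we read all the control pixels of its top level. This fixes almost every switch, and almost every open switch has its output masked by the majority tree. On average only $O(u\log u)$ switches remain. We evaluate these by the shortcut, calling the same procedure on the patches in their windows. The procedure is written out in \textbf{Appendix \ref{algorithms}}.

Each level multiplies the expected work by at most $u^4$. The result is a decision tree of depth $K^6=2^{12u}$ with error at most $3/k$ (\textbf{Theorem \ref{tree}}). Each rejecting leaf gives one atom, made of the constants that contradict the path to that leaf.

\subsection{Solutions made of subatoms}\label{encodings}

We measure how far a law $\nu$ is from a law $\mu$ by the second moment of its density,
\[
\M(\nu\,|\,\mu)=\sum_x\frac{\nu(x)^2}{\mu(x)}\ \ge 1 .
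\]
This is infinite if $\nu$ is not supported within the support of $\mu$. For a concept $f$, let $\mu_b^f$ be the uniform law on the images with $f=b$.

A \emph{projection} is a map $\rho$ from $\{0,1\}^m$ to images that sets each pixel to $0$, to $1$ or to one of the unnegated input variables. A random projection is an \emph{$M$-encoding} of a function $\Phi$ in $f$ if, for every $e\in\{0,1\}^m$, one can sample jointly with $\rho$ a \emph{lower image} $x^-$ and an \emph{upper image} $x^+$ such that
\begin{equation}\label{sandwich}
x^-\le\rho(e)\le x^+,\qquad \M\big(\mathrm{law}(x^{\pm})\,\big|\,\mu^f_{\Phi(e)}\big)\le M .
\end{equation}

The image $\rho(e)$ may be very atypical, and a good approximation of $f$ may err on it. A \emph{monotone} approximation has much less freedom. When $M$ is close to $1$, its value at $\rho(e)$ lies between its values at two nearly uniform images of class $\Phi(e)$. It therefore predicts $\Phi(e)$ for every $e$.

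A switch encodes the conjunction of $D$ formulas encoded in its patches (\textbf{Theorem \ref{and}}), and its dual encodes their disjunction. This raises $M$ to $O(1/\tau)$. The majority tree brings $M$ back to $O(1)$ (\textbf{Theorem \ref{maj}}), and the vertical bars bring it to $1+o(1)$ (\textbf{Theorem \ref{bar}}). Since the loss does not accumulate, $f_t$ encodes every AND/OR formula of depth $t$ and fan-in $D$ (\textbf{Theorem \ref{all}}).

These formulas can have $D^t=2^{\Omega(u^2/\log u)}$ variables, while the decision tree reads only $2^{12u}$ pixels. Some of them are known to be hard for shallow monotone networks, and this gives (\ref{bound}).

\section{Discussion}

We have shown that the exact solution of a problem can be a poor guide to its approximate solutions. Our concept has a small and accurate model, but no small selection of its exact atoms or subatoms does appreciably better than guessing. This agrees with the examples of \cite{AML}, where no general law is claimed. It also leaves room for selecting atoms from the freest model of a limited training set \cite{AML2}, since those atoms may contain white constants.

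The closest earlier work is \cite{BHST}, which is stated for disjunctive normal forms. The two forms are exchanged by duality, and our decision tree provides both. That paper obtains a quadratic gap in size and a gap of about a factor two in width, with the two formulas held to the same error. Here both gaps are superpolynomial and the errors compared are $o(1)$ and $\frac12-\varepsilon$. The statement about width follows from (\ref{bound}), because there are at most $(n+1)^w$ atoms with at most $w$ constants, all black.

For exact computation, negations start to help at depth three. Separations in constant depth are due to Okol'nishnikova \cite{Oko} and to Ajtai and Gurevich \cite{AG}. Chen, Oliveira and Servedio \cite{COS} made them exponential, and Hirahara \cite{Hirahara} derived from this a separation for approximation by CNFs under a specially chosen distribution. Lower bounds for monotone formulas and circuits of unrestricted depth use other methods \cite{Rossman,CGRSS}. Our definition (\ref{sandwich}) borrows from randomized encodings \cite{IK} and random projections \cite{RST}. The difference is that only the two bounding images need to have nearly the right law.

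The constants in our construction are very large, and the result says nothing about images of practical size or about networks of unrestricted depth. We also do not determine the largest possible gap. Suppose that a monotone concept is $\varepsilon$-close to a decision tree of depth $w$. By Friedgut's theorem \cite{Friedgut} it is $2\varepsilon$-close to a function of $2^{O(w/\varepsilon)}$ pixels. The best function of those pixels is a rounded conditional expectation of the concept, so it can be taken monotone. Black atoms of size $2^{O(w/\varepsilon)}$ therefore always suffice, while we show that size $w^{\Omega(\log w/\log\log w)}$ can be necessary. Closing this gap remains open.

\appendix

\section{Notation}\label{notation}

Throughout, $u$ is sufficiently large and implied constants are absolute unless a subscript says otherwise. The uniform law on the images under discussion is $\mu$. The dual of a function is $\Phi^\dagger(e)=1-\Phi(\bar e)$.

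Let $\F_0$ be the set of variables $e_1,\dots,e_m$, for an arbitrary $m$. Let $\F_{j+1}$ be the set of conjunctions and disjunctions of $D$ members of $\F_j$, with repetitions allowed. Then $\F_j\subseteq\F_{j+1}$, each $\F_j$ is closed under duals, and its members satisfy $\Phi(\mathbf 0)=0$ and $\Phi(\mathbf 1)=1$.

We use the following elementary facts.
\begin{enumerate}
\item[(M1)] For any laws $\nu,\nu'$ and event $E$, $|\nu(E)-\nu'(E)|\le\sqrt{\M(\nu|\nu')-1}$, by Cauchy--Schwarz.
\item[(M2)] If $\nu$ is supported on $\{f=b\}$, then $\M(\nu|\mu_b^f)=\Pr[f=b]\,\M(\nu|\mu)$.
\item[(M3)] Conditioning the experiment that produces $\nu$ on an event of probability $c$ multiplies each $\nu(x)$ by at most $1/c$, and so multiplies $\M$ by at most $1/c^2$.
\item[(M4)] Suppose that, given a hidden variable $\omega$, the patches are independent with densities $d_c^\omega$ relative to $\mu$. If $\omega'$ is an independent copy of $\omega$, the joint law $\nu$ of the patches satisfies
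\[
\M(\nu|\mu)=\E_{\omega,\omega'}\prod_c\E_\mu\big[d_c^\omega d_c^{\omega'}\big].
\]
A factor equals $1$ if either density is identically $1$. Every factor is at most the larger of the second moments of its two densities. This is the usual second-moment identity for mixtures, as used for instance in \cite{IS}.
\item[(M5)] If $I,I'$ are independent uniform $a$-subsets of a $b$-set and $\lambda\ge1$, then $\E\,\lambda^{|I\cap I'|}\le\exp(\lambda a^2/b)$. Indeed, given $I$, the expectation is $\sum_{T\subseteq I}(\lambda-1)^{|T|}\Pr[T\subseteq I']\le(1+\lambda a/b)^a$.
\end{enumerate}
Stirling's formula gives, for a uniform image of a switch,
\begin{equation}\label{slices}
\Pr\big[\,|y|=K/2-r,\ |W|=k'\,\big]=\Theta(\tau)\qquad(0\le r\le\sqrt K,\ \ k'\in\{k-1,k\}).
\end{equation}
Fix the control pixels and $i\in W$, and let the patches be uniform. The difference $\Sigma(W-i)-\Sigma(W)$ has mean zero and is a sum of $2u$ independent terms of range one. By Hoeffding's inequality, each of the three events
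\begin{equation}\label{tails}
\Sigma(W-i)-\Sigma(W)>\gamma,\qquad \Sigma(W-i)-\Sigma(W)<-\gamma,\qquad \sum_{c\in A_i}f(x_c)<3\gamma
\end{equation}
has probability at most $e^{-u/400}\le k^{-3}$. For the third event we use $pu\ge4\gamma$.

\section{Theorems}\label{theorems}

\begin{theorem}[Quine \cite{Quine}]\label{quine}
The exact atoms of a monotone concept contain only black constants.
\end{theorem}
\begin{proof}
Suppose that an exact atom $\phi$ contains the white constant of a pixel. It then does not contain the black one. By minimality, some positive image meets $\phi$ only in that white constant. Blackening the pixel gives a positive image that misses $\phi$, a contradiction.
\end{proof}

\begin{theorem}\label{basic}
Each $f_j$ is well defined and monotone, has at most $2^{3Kj}$ pixels, and satisfies $\Pr[f_j=1]=\frac12+O(1/u)$. The concept $B[f_j]$ is true with probability exactly $\frac12$. The top level of $f_{j+1}$ has at most $K^5$ control pixels.
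\end{theorem}
\begin{proof}
We use induction on $j$, the claims about $f_0$ being clear. The switch is monotone in the patches. Blackening a key pixel either starts from $|y|<K/2$, where $G=0$, or ends at $|y|>K/2$, where $G=1$. Blackening a group pixel leaves $W$ unchanged or removes one element $i$. The only case to check is $|y|=K/2$ and $|W|=k$. There $G=1$ implies $\Sigma(W-i)\ge\theta-\gamma$, so the new value is $1$. Thus $G$ is monotone, and so are $G^\dagger$, $B$ and $f_{j+1}$.

The involution
\begin{equation}\label{involution}
(z,x,x')\mapsto(\bar z,\overline{x'},\bar x)
\end{equation}
negates $B$. Hence $B$ and $\Maj^h\circ B$ are true with probability $\frac12$, and
\[
\Pr[f_{j+1}=0]=(1-1/u)^\ell=\tfrac12+O(1/u).
\]

Since $(3/2)^{h-1}<1/\tau\le K$, we have $3^h\le3K^3$. The top level has $L\ell\,3^h\le3u^2K^3$ copies of $B$. Each has at most $7uK$ control pixels, which gives at most $K^5$ in all. Each has $2u^24^K$ patches, so one level multiplies the number of pixels by at most $2^{3K}$.
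\end{proof}

\begin{theorem}\label{tree}
A decision tree of depth $K^6$ agrees with $f_t$ on all but a fraction $3/k$ of the images.
\end{theorem}
\begin{proof}
Consider the top level of $f_{j+1}$. Call a copy of $B$ \emph{settled} if neither of its switches is open. Call a gate of a majority tree settled if two of its inputs are settled and have the same value. A copy of $B$ is \emph{live} if neither it nor any gate above it in its tree is settled. The control pixels determine what is settled, what is live, and the value of everything settled. Together with the values of the live copies, they determine $f_{j+1}$.

Let $p_a$ be the probability that a node at height $a$ in a majority tree is unsettled. By (\ref{slices}), $p_0=O(\tau)$. The involution (\ref{involution}) preserves being settled, so a node is settled with value $0$ and with value $1$ equally often. Therefore
\[
p_{a+1}=p_a^3+3p_a^2(1-p_a)+\tfrac32p_a(1-p_a)^2=\tfrac32p_a-\tfrac12p_a^3 .
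\]
As $\tau(3/2)^h<3/2$, it follows that $\sum_{a<h}p_a=O(1)$.

Let $\lambda_a$ be the expected number of live copies in a tree of height $a$, so that $\lambda_0=p_0$. A copy that is live below one input of a gate remains live unless the other two inputs are settled and equal. By independence,
\[
\lambda_{a+1}=3\lambda_a\big(1-\tfrac12(1-p_a)^2\big)\le\tfrac32e^{2p_a}\lambda_a ,
\]
and hence $\lambda_h=O(1)$. There are $L\ell$ trees. So \textbf{Algorithm 1} evaluates $O(u\log u)$ shortcuts and makes $O(u^3\log u)$ direct recursive calls in expectation. Both numbers are at most $u^4$.

Let $Q_j$ be the expected number of pixels that the algorithm reads for $f_j$, and let $\delta_j$ be its probability of error. Given the control pixels, the patches are uniform. A shortcut applied to the true values of the patches differs from its switch with probability at most $k\cdot k^{-3}$, by (\ref{tails}). The output is correct if none of the shortcuts used differs from its switch in this sense and no recursive call errs. Thus
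\[
Q_{j+1}\le K^5+u^4Q_j,\qquad \delta_{j+1}\le u^4(\delta_j+k^{-2}),
\]
with $Q_0=1$ and $\delta_0=0$. Since $u^{4t}\le k$, we get $Q_t\le2kK^5$ and $\delta_t\le2/k$. Stop the algorithm and reject if it asks for more than $K^6$ pixels. By Markov's inequality this adds at most $2k/K\le1/k$ to the error.
\end{proof}

\begin{theorem}\label{and}
Let $\eta=2^{-12}$ and let $f$ be monotone with $p=\Pr[f=1]\in[\frac13,\frac23]$. If $\Phi_1,\dots,\Phi_D\in\F_j$ have $(1+\eta)$-encodings in $f$, then $\Phi=\Phi_1\wedge\dots\wedge\Phi_D$ has an $O(1/\tau)$-encoding in $G[f]$.
\end{theorem}
\begin{proof}
Consider the following experiment.
\begin{enumerate}
\item Draw the control pixels uniformly subject to $|y|=K/2$ and $|W|=k$. Draw a uniform sequence $i_1,\dots,i_D$ of distinct elements of $W$.
\item For every patch $c$ draw an independent bit $\xi_c$ with mean $p$.
\item Call $c$ \emph{active} if $\xi_c=1$ and $c\in A_{i_a}$ for some $a$. Fill such a patch with an independent copy $\rho_c$ of the encoding of $\Phi_a$. Fill every other patch with an independent sample from $\mu^f_{\xi_c}$.
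\end{enumerate}
The result is a projection. Write $\Sigma_\xi$ for the window sums computed with $\xi_c$ in place of $f(x_c)$. Let $\mathcal E$ be the event that $\theta\le\Sigma_\xi(W)<\theta+\gamma$ and that, for every $i\in W$,
\[
|\Sigma_\xi(W-i)-\Sigma_\xi(W)|\le\gamma\qquad\text{and}\qquad\sum_{c\in A_i}\xi_c\ge3\gamma .
\]
The binomial variable $\Sigma_\xi(W)$ has mean $\theta$ and standard deviation at most $u/2=10\gamma$. By the Berry--Esseen theorem the first condition has probability at least $0.039-o(1)$. By (\ref{tails}) the others fail with total probability at most $3k^{-2}$. So $\Pr[\mathcal E]\ge1/30$. We let $\rho$ be the projection conditioned on $\mathcal E$.

Fix $e$. In each case below we construct a bounding image and check that $G$ takes the value $\Phi(e)$ on it whenever $\mathcal E$ holds. By (M2) and (M3), it then suffices to prove $\M(\cdot|\mu)=O(1/\tau)$ for its law in the \emph{unconditioned} experiment. Its control pixels will be uniform on one of the sets in (\ref{slices}). So it suffices to prove $\M(\cdot|\mu)=O(1)$ for the law of its patches given its control pixels.

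Every active patch will receive a lower or upper image from its own encoding, with some law $\nu$. Given the choices in step 1, the patches are then independent. Those outside $A_{i_1},\dots,A_{i_D}$ are uniform. Each of the others has a law of the form $(1-p)\mu_0^f+p\nu$, of one of two kinds.
\begin{itemize}
\item If $\M(\nu|\mu_1^f)\le1+\eta$ we call the patch \emph{light}. Its second moment relative to $\mu$ is $1-p+p\,\M(\nu|\mu_1^f)\le1+\eta$.
\item If $\M(\nu|\mu_0^f)\le1+\eta$ we call it \emph{heavy}. By convexity and (M2), its second moment is at most $(1+\eta)/(1-p)\le4$.
\end{itemize}
Note that $(1+\eta)^u\le D^2$.

\medskip\noindent\emph{Both images when $\Phi(e)=1$.} Keep the control pixels. Give every active patch the lower image of $\rho_c(e)$, or give every active patch the upper one. Each patch $c$ has value $\xi_c$, so $G=1$ on $\mathcal E$. Apply (M4) with the sequence $(i_1,\dots,i_D)$ as hidden variable, and let $I$ be its set of elements. Two hidden choices share $u|I\cap I'|$ non-uniform patches at most, and all are light. By (M5) the second moment is at most
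\[
\E\,(1+\eta)^{u|I\cap I'|}\le\exp(D^4/k)=O(1).
\]

\medskip\noindent\emph{The upper image when $\Phi(e)=0$.} Without loss of generality $\Phi_1(e)=0$. Give the active patches in $A_{i_1}$ the upper image of $\rho_c(e)$. Give the other active patches the upper image of $\rho_c(\mathbf 1)$, which also lies above $\rho_c(e)$. Replace the white group $i_1$ by a uniform group that is not entirely white. The resulting image lies above $\rho(e)$, and its set of white groups is $W'=W-i_1$.

All patches in $A_{i_1}$ now have value $0$, and every other patch $c$ has value $\xi_c$. On $\mathcal E$ the new window sum is
\[
\Sigma_\xi(W-i_1)-\sum_{c\in A_{i_1}}\xi_c<(\theta+2\gamma)-3\gamma=\theta-\gamma ,
\]
so $G=0$.

The new control pixels are uniform subject to $|y|=K/2$ and $|W'|=k-1$. Given them, $i=i_1$ is uniform outside $W'$. Independently of $i$, the sequence $(i_2,\dots,i_D)$ is a uniform sequence of distinct elements of $W'$. Let $I$ be its set of elements, and take $i$ and this sequence as the hidden variable.

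The heavy patches are $(y,s,W'_s)$ with $s\in U_i$. A light patch has the form $(y,s,S)$, where $W'_s\setminus S$ is a single element of $I$, and each element of $I$ accounts for $u$ light patches. Hence a heavy patch of one hidden choice is never a light patch of another. Two hidden choices share $|U_i\cap U_{i'}|$ heavy patches and at most $u|I\cap I'|$ light ones. The index $i$ ranges over at least $K/2$ values. By (M4), (\ref{design}) and (M5), the second moment is at most
\[
\E\,4^{|U_i\cap U_{i'}|}\cdot\E\,(1+\eta)^{u|I\cap I'|}\le 88\exp\big(D^4/(k-1)\big)=O(1).
\]

\medskip\noindent\emph{The lower image when $\Phi(e)=0$.} Give every active patch the lower image of $\rho_c(\mathbf 0)$, which also lies below $\rho_c(e)$. Whiten a uniform set of $r=2uD\le\sqrt K$ black pixels of the key. The resulting image lies below $\rho(e)$. Its key has fewer than $K/2$ black pixels, so $G=0$.

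The new control pixels are uniform subject to key weight $K/2-r$ and $|W|=k$. Given them, the original key $y$ is uniform among $\binom{K/2+r}{r}\ge2^r$ possibilities. Take $y$ and $(i_1,\dots,i_D)$ as the hidden variable. There are $uD$ heavy patches, all with first index $y$, and the other patches are uniform. Hidden choices with different keys share no heavy patch. By (M4) the second moment is at most $1+2^{-r}4^{uD}=2$.
\end{proof}

\begin{theorem}\label{maj}
Let $\Pr[g=1]=\frac12$. If $\Phi$ has an $M$-encoding in $g$, then it has a $\frac23(M+1)$-encoding in $\Maj\circ g$.
\end{theorem}
\begin{proof}
Fill the three inputs, in uniformly random order, with the given encoding, a sample from $\mu_0^g$ and a sample from $\mu_1^g$, all independent. To obtain a lower or upper image, replace the encoded input by its own lower or upper image. Let $b=\Phi(e)$ and let $d$ be the density of that image relative to $\mu_b^g$.

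Under $\mu_b^{\Maj\circ g}$, each of the four triples of values with majority $b$ has probability $\frac14$. Our image never gives the unanimous triple. Each of the other three arises from two of the six orders. On such a triple the density is $\frac23(d(x)+d(x'))$, where $x$ and $x'$ are the two inputs of value $b$. The second moment is therefore at most $\frac34\cdot\frac49\,(2M+2)=\frac23(M+1)$.
\end{proof}

\begin{theorem}\label{bar}
Let $\Pr[g=1]=\frac12$ and $M\le L$. If $\Phi$ has an $M$-encoding in $g$, then it has a $(1+O(M/L))$-encoding in $\Bars\circ g$.
\end{theorem}
\begin{proof}
Draw a uniform $L\times\ell$ array of bits $\xi_c$. Call a column \emph{full} if it consists of ones. This has probability $q=1/u$, and $q\ell\le1$. Let $N$ be the number of full columns and put $\beta=\Pr[N=0]=\frac12+O(1/u)$. Condition on $N\ge1$.

In each full column choose one position uniformly and fill it with an independent copy of the encoding. Fill every other position $c$ with an independent sample from $\mu^g_{\xi_c}$. To obtain a lower or upper image, replace each copy by its own lower or upper image. Let $d$ be the density of the latter relative to $\mu^g_{\Phi(e)}$.

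Suppose $\Phi(e)=1$. The density of our image relative to $\mu_1^{\Bars\circ g}$ is the product, over the full columns, of the average of $d$ over the $L$ positions of the column. Given the array, the factors are independent and have second moment at most $1+M/L$. Taking the expectation over the unconditioned array,
\[
\M-1\le\frac{\E\,(1+M/L)^N-1}{1-\beta}=\frac{(1+qM/L)^\ell-1}{1-\beta}=O(M/L).
\]

Suppose $\Phi(e)=0$. We have $\mu_0^{\Bars\circ g}=\sigma^{\otimes\ell}$, where $\sigma$ is the uniform law on a column of inputs whose values are not all $1$. Let $\sigma'$ be the law in our image of a column that was full. It has exactly one value $0$, at a uniform position. Under $\sigma$ a column has exactly one value $0$ with probability $Lq/(1-q)$, so $\M(\sigma'|\sigma)\le M/(Lq)$.

Without the conditioning on $N\ge1$, the columns of our image would be independent with law $(1-q)\sigma+q\sigma'$. The density $\Pi$ of this product relative to $\sigma^{\otimes\ell}$ satisfies
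\[
\E\,\Pi^2=\big(1+q^2(\M(\sigma'|\sigma)-1)\big)^\ell\le(1+qM/L)^\ell=1+O(M/L).
\]
With the conditioning, the density is $(\Pi-\beta)/(1-\beta)$. It has mean $1$ and variance $\mathrm{Var}(\Pi)/(1-\beta)^2=O(M/L)$.
\end{proof}

\begin{theorem}\label{all}
There is an absolute constant $C$ such that, for every $j$, every $\Phi\in\F_j$ has a $(1+C/L)$-encoding in $f_j$.
\end{theorem}
\begin{proof}
For $j=0$, setting the pixel equal to the variable gives a $1$-encoding. Suppose that every member of $\F_j$ has a $(1+2^{-12})$-encoding in $f_j$, and let $\Phi\in\F_{j+1}$.

If $\Phi$ is a conjunction, Theorem \ref{and} gives an $O(1/\tau)$-encoding in $G=G[f_j]$. Draw $(z,x')$ independently and uniformly subject to $z\ne G^\dagger(x')$. This event has probability $\frac12$, and on it $B(z,x,x')=G(x)$. The second moments relative to $\mu$ are doubled. Each value of $G$ has probability $\frac12-o(1)$, because the key alone usually decides it. By (M2) we obtain an $O(1/\tau)$-encoding in $B$.

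If $\Phi$ is a disjunction, then $\Phi^\dagger$ is a conjunction of members of $\F_j$ and has an $O(1/\tau)$-encoding $\rho$ in $G$. The map $e\mapsto\overline{\rho(\bar e)}$ is again a projection. It encodes $\Phi$ in $G^\dagger$ with the same bound, the lower and upper images being complemented and exchanged. We pass to $B$ as before, now subject to $z\ne G(x)$.

Each application of Theorem \ref{maj} multiplies $M-2$ by $\frac23$. Since $(2/3)^h\le\tau$, we obtain an $O(1)$-encoding in $\Maj^h\circ B$. Theorem \ref{bar} then gives a $(1+C/L)$-encoding in $f_{j+1}$, with $C$ independent of $j$ and $u$. For large $u$ we have $C/L\le2^{-12}$, so the induction continues.
\end{proof}

The next result strengthens a theorem of Yao \cite{Yao}. We quote it without proof.

\begin{theorem}[H{\aa}stad and Goldmann \cite{HG}]\label{hg}
For every fixed $d\ge2$ and all large $N$ there is a read-once AND/OR formula on unnegated variables, of depth $d+1$ and fan-in at most $N^2$, such that every monotone network of depth $d$ that computes it exactly has $2^{\Omega_d(N)}$ gates.
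\end{theorem}

\begin{theorem}\label{main}
For every large $n$ there is a monotone $f:\{0,1\}^n\to\{0,1\}$ with the following properties under the uniform distribution.

i) A decision tree of depth at most $\log_2n$ computes $f$ with error $(\log n)^{-\Omega(1)}$. So does a model with at most $n$ atoms, each of at most $\log_2n$ constants.

ii) For every $d\ge1$ there is $c_d>0$ such that, for every $\varepsilon>0$ and all $n\ge n_0(d,\varepsilon)$, a monotone network of depth $d$ that agrees with $f$ with probability at least $\frac12+\varepsilon$ has at least $\exp\big((\log n)^{c_d\log\log n/\log\log\log n}\big)$ gates.

iii) A bound of the same form holds for the number of atoms in any model made of subatoms of exact atoms of $f$ that achieves this agreement, with or without a cut-off on missed atoms.
\end{theorem}
\begin{proof}
Let $u$ be the largest power of two with $K^6=2^{12u}\le\log_2n$, so that $u=\Theta(\log\log n)$. By Theorem \ref{basic}, $f_t$ has at most $2^{3Kt}\le n$ pixels. Let $f$ be $f_t$ padded with irrelevant pixels. Encodings extend to $f$ by filling these with uniform constants. Claim i follows from Theorem \ref{tree}, since the tree has at most $n$ leaves and $k=(\log n)^{\Omega(1)}$.

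For claim ii, put
\[
a=\Big\lfloor\frac{t}{2(d+2)}\Big\rfloor,\qquad N=D^a .
\]
Let $\Phi$ be the formula that Theorem \ref{hg} provides against networks of depth $d+1$. It has depth $d+2$ and $m\le N^{2(d+2)}$ variables. A gate of fan-in at most $N^2=D^{2a}$ can be written as $2a$ levels of gates of fan-in $D$. Hence $\Phi\in\F_t$. Let $\rho$ be its encoding from Theorem \ref{all}.

Let $H$ be a monotone network of depth $d$ with $S$ gates and $\Pr[H=f]\ge\frac12+\varepsilon$. Let $\alpha_b$ be the probability that $H$ accepts under $\mu_b^f$. As $\Pr[f=1]=\frac12+O(1/u)$, we have $\alpha_1-\alpha_0\ge2\varepsilon-O(1/u)$. Monotonicity of $H$, together with (\ref{sandwich}) and (M1), gives
\begin{align*}
\Phi(e)=1&\ \Longrightarrow\ \E\,H(\rho(e))\ge\E\,H(x^-)\ge\alpha_1-\sqrt{C/L},\\
\Phi(e)=0&\ \Longrightarrow\ \E\,H(\rho(e))\le\E\,H(x^+)\le\alpha_0+\sqrt{C/L}.
\end{align*}
For large $n$ the two bounds differ by at least $\varepsilon$.

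Draw $R=\lceil2m/\varepsilon^2\rceil$ independent copies $\rho_1,\dots,\rho_R$ of $\rho$. Accept $e$ if the average of the values $H(\rho_i(e))$ is at least $(\alpha_0+\alpha_1)/2$. By Hoeffding's inequality a given $e$ is misclassified with probability at most $\exp(-R\varepsilon^2/2)<2^{-m}$. Some choice of the projections is therefore correct for all $e$.

Substituting constants and unnegated variables into $H$ leaves a monotone network. So $\Phi$ is computed exactly by a monotone network of depth $d+1$ with $RS+1$ gates, and Theorem \ref{hg} gives $RS+1\ge2^{\Omega_d(N)}$. Since $R$ is polynomial in $N$, we conclude that $\log S=\Omega_d(N)$. Finally,
\[
\log_2N=\frac{au}{4096}=\Omega_d\Big(\frac{u^2}{\log u}\Big)=\Omega_d\Big(\frac{(\log\log n)^2}{\log\log\log n}\Big),
\]
which proves ii. Claim iii is the case $d=2$ combined with Theorem \ref{quine}.
\end{proof}

\section{Algorithms}\label{algorithms}

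\noindent\textbf{Algorithm 1: approximate evaluation of $f_j$.} The words \emph{settled} and \emph{live} are defined in the proof of Theorem \ref{tree}.
\begin{enumerate}
\item If $j=0$, read the pixel and return it.
\item Read all control pixels of the top level of $f_j$. Find the settled nodes, their values and the live copies of $B$.
\item For each open switch in a live copy, run the algorithm for $f_{j-1}$ on the $u^2$ patches of its window, and apply the shortcut to the results. For a dual switch, complement the pixels before this step and the answer after it.
\item Compute the live copies of $B$, the majority trees and $\Bars$. Return the result.
\end{enumerate}

\end{document}
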